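# A short proof of the stability radius bounds for the multicriteria investment problem with Savage's risk criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multicriteria Boolean investment problem with Savage's risk criteria is studied. Korotkov, Emelichev and Nikulin bounded the stability radius of a Pareto optimal portfolio in three separate theorems, according to which of the three parameter spaces carries Hölder's norm. We prove all three by one short argument, which also allows an arbitrary Hölder norm in every space. The radius is written exactly in terms of single-criterion distances, and each distance is estimated by one inequality and one substitution. Explicit examples show that both bounds are attainable. When the portfolio space and the market state space both carry Chebyshev's norm, the same reduction gives a closed formula for the radius.

## 1 Preliminaries

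In portfolio selection [1], risks are estimated from statistics or by experts, so they are known only approximately. An investor who has chosen an efficient portfolio needs to know how large an error it can tolerate. The stability radius measures this tolerance. We consider it for a discrete model in which each type of risk is assessed by Savage's minimax criterion [2]. The data are indexed by projects, market states and types of risk, so the size of an error depends on three norms.

For linear criteria, exact formulae for the radius of an efficient solution are known [3, 4]. For Savage's criteria, attainable bounds were found for Chebyshev's norm in [5], and bounds for Hölder's norm in the portfolio space were found in [6] (see also [7]). Wald's maximin criteria are treated in [8, 9]. Three different Hölder norms appear in [10, 11], for stability radii of the whole problem rather than of one portfolio.

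The closest work is that of Korotkov, Emelichev and Nikulin [12]. Its main result consists of Theorems 1, 4 and 6, which place Hölder's norm in each space in turn. Each has its own proof. The lower bound is obtained by contradiction through an auxiliary lemma, and the upper bound by constructing a perturbing array with suitably chosen $\varepsilon$ and $\delta$. A longer computation shows that the lower bound can be attained while the two bounds differ. Our numbering and comparisons refer to the manuscript of [12], whose appendix contains these proofs.

In the present paper the criteria are separated *before* anything is estimated. Up to closure, the data for which a portfolio fails to be Pareto optimal form a finite union of Cartesian products. The distance to such a set splits exactly into single-criterion distances. What remains is one scalar estimate, in which Pareto optimality and the norm of the risk space play no part. No distinction between the three cases is needed, and the only outside fact used is Hölder's inequality.

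Several ingredients come from earlier work. The Hölder estimate and the perturbation with equal rows are taken from [12, (4) and (11)], and the sign matrix in the proof of our Theorem 4 is [12, (14)]. Viewing a stability radius as a distance to a set of critical data is standard; for one linear criterion see [13] and [14, Lemma 2.2]. Monotone norms were used for linear vector problems in [3]. Our contribution is the reduction for minimax criteria, the single proof that results from it, and the closed formula (4).

## 2 Basic notation and concepts

Put $N_n=\{1,\dots,n\}$. Let

- $N_n$, $N_m$ and $N_s$ index the projects, the market states and the types of risk;
- $X\subseteq\{0,1\}^n$, $|X|\ge2$, be the set of admissible portfolios, written as columns;
- $R\in\mathbf R^{m\times n\times s}$ be the risk array, with cuts $R_k\in\mathbf R^{m\times n}$, $k\in N_s$;
- $R_{ik}$ be the $i$-th row of $R_k$, listing the risks of type $k$ of all projects in state $i$.

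For a matrix $C\in\mathbf R^{m\times n}$ with rows $C_i$, Savage's criterion is
$$f(x,C)=\max_{i\in N_m}C_ix .$$
The problem $Z^s(R)$ is to minimize $f(x,R_1),\dots,f(x,R_s)$ over $X$. A portfolio $x$ *dominates* $y$ if $f(x,R_k)\le f(y,R_k)$ for all $k$, with at least one inequality strict. The undominated portfolios form the Pareto set $P^s(R)$.

Choose $p,q,r\in[1,\infty]$. We give the portfolio space $\mathbf R^n$ the norm $l_p$, the market state space $\mathbf R^m$ the norm $l_q$, and the risk space $\mathbf R^s$ the norm $l_r$:
$$\|C\|_{pq}=\big\|(\|C_1\|_p,\dots,\|C_m\|_p)\big\|_q,\qquad \|R\|_{pqr}=\big\|(\|R_1\|_{pq},\dots,\|R_s\|_{pq})\big\|_r .$$
The conjugate exponent $p'$ is given by $1/p+1/p'=1$, with $1/\infty=0$.

Fix $x^0\in P^s(R)$. Its *stability radius* $\rho$ is the supremum of those $\varepsilon>0$ for which
$$x^0\in P^s(R+R')\quad\text{whenever}\quad\|R'\|_{pqr}<\varepsilon .$$
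If there is no such $\varepsilon$, then $\rho=0$.

Finally, write $a^+=\max\{a,0\}$ and
$$g(x,C)=f(x,C)-f(x^0,C),\qquad g^+(x)=\big(g(x,R_1)^+,\dots,g(x,R_s)^+\big).$$
Minima and unions over $x\ne x^0$ are taken over $X\setminus\{x^0\}$.

## 3 Stability bounds: main results

Define
$$\varphi=\min_{x\ne x^0}\frac{\|g^+(x)\|_r}{\|x\|_{p'}+\|x^0\|_{p'}},\qquad \psi=\min_{x\ne x^0}\frac{\|g^+(x)\|_r}{\|x-x^0\|_{p'}} .$$
Both denominators are positive. All proofs are in the Appendix.

**Theorem 1.** *For all $m,n,s\in\mathbf N$ and $p,q,r\in[1,\infty]$, the stability radius of a portfolio $x^0\in P^s(R)$ satisfies*
$$\varphi\le\rho\le m^{1/q}\psi .\tag{1}$$

With one market state the criteria are linear, and the upper bound is exact. This recovers the formulae of [3, 4] that are quoted in [12] as Theorems 3, 5 and 7.

**Corollary 1.** *If $m=1$, then $\rho=\psi$.*

The three cases of [12] are obtained from (1) by substituting exponents.

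### 3.1 Case A: Hölder's norm in the portfolio space

For $q=r=\infty$, the bounds (1) read
$$\min_{x\ne x^0}\frac{\|g^+(x)\|_\infty}{\|x\|_{p'}+\|x^0\|_{p'}}\le\rho\le\min_{x\ne x^0}\frac{\|g^+(x)\|_\infty}{\|x-x^0\|_{p'}} .$$
This is Theorem 1 of [12], and $p=\infty$ gives its Corollary 2.

The lower bound can be exact even when the two bounds differ. The case $p=r=\infty$ of the next statement gives Theorem 2 of [12]. By Corollary 1, the condition $m\ge2$ is necessary.

**Theorem 2.** *Let $q=\infty$ and $m\ge2$. For all $s\in\mathbf N$ and $p,r\in[1,\infty]$ there is a class of problems in which $0<\rho=\varphi<\psi$.*

### 3.2 Case B: Hölder's norm in the market state space

Let $p=r=\infty$. Then $p'=1$, and $\|x\|_1+\|x^0\|_1=\|x+x^0\|_1$ for Boolean vectors. So (1) becomes
$$\min_{x\ne x^0}\frac{\|g^+(x)\|_\infty}{\|x+x^0\|_1}\le\rho\le m^{1/q}\min_{x\ne x^0}\frac{\|g^+(x)\|_\infty}{\|x-x^0\|_1},\tag{2}$$
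which is Theorem 4 of [12]. Neither bound can be improved by a constant factor, here or for any other choice of exponents.

**Theorem 3.** *For all $m,s\in\mathbf N$ and $p,q,r\in[1,\infty]$ there is a problem with $\rho=\varphi>0$ and a problem with $\rho=m^{1/q}\psi>0$.*

### 3.3 Case C: Hölder's norm in the risk space

For $p=q=\infty$, we obtain Theorem 6 of [12]:
$$\min_{x\ne x^0}\frac{\|g^+(x)\|_r}{\|x+x^0\|_1}\le\rho\le\min_{x\ne x^0}\frac{\|g^+(x)\|_r}{\|x-x^0\|_1}.\tag{3}$$
The denominators in (3) coincide when $x$ and $x^0$ share no project. This gives Corollaries 1 and 3 of [12].

**Corollary 2.** *If $p=q=\infty$ and no admissible $x\ne x^0$ shares a project with $x^0$, then $\rho=\varphi=\psi$.*

In Case C the radius can also be computed without any assumption on the portfolios.

**Theorem 4.** *Let $p=q=\infty$ and $r\in[1,\infty]$. Put $w_{ii}(x)=\|x-x^0\|_1$, and $w_{il}(x)=\|x+x^0\|_1$ for $l\ne i$. Then*
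$$\rho=\min_{x\ne x^0}\left\|\left(\min_{i\in N_m}\max_{l\in N_m}\frac{(R_{lk}x-R_{ik}x^0)^+}{w_{il}(x)}\right)_{k\in N_s}\right\|_r .\tag{4}$$

Replacing all the weights $w_{il}(x)$ by the larger of their two values gives the lower bound in (3). Replacing them by the smaller gives the upper bound.

## 4 Case study

Consider three projects, two market states and one type of risk, with $p=q=\infty$. Let the admissible portfolios be $x^0=(1,1,0)^T$ and $x=(0,1,1)^T$, and let
$$R_1=\begin{pmatrix}0&0&a\\0&0&4\end{pmatrix},\qquad 0\le a\le4 .$$
Here $g(x,R_1)=4$, so $\varphi=1$ and $\psi=2$ for every $a$. Formula (4) gives
$$\rho=\min\big\{\max\{a/2,\,1\},\ \max\{a/4,\,2\}\big\}=\max\{1,\,a/2\}.$$
Thus the radius takes every value between the two bounds as $a$ varies. It depends on the risk in a market state that need not be the worst one, which the bounds do not take into account.

## 5 Conclusion

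The three pairs of bounds in [12] are instances of one scalar estimate. The norm of the risk space enters only through the distance to a product. The norm of the market state space contributes only the factor $m^{1/q}$, and the norm of the portfolio space enters through its conjugate. For $p=q=\infty$ the scalar distance is explicit, and therefore so is the radius. As with the earlier bounds, direct evaluation of these expressions requires enumerating $X$.

## Appendix: proofs

For $x\ne x^0$, define the nonempty closed set $K(x)$ and the distances $d_k(x)$ by
$$K(x)=\{C\in\mathbf R^{m\times n}:\ g(x,C)\le0\},\qquad d_k(x)=\min_{C\in K(x)}\|C-R_k\|_{pq}.$$
Let $U_x$ be the $m\times n$ matrix whose rows all equal $z^T/\|z\|_p$, where $z=x-x^0$. Then $\|U_x\|_{pq}=m^{1/q}$. If $z$ has $h$ nonzero entries, each equal to $\pm1$, then $z^Tz/\|z\|_p=h^{1-1/p}=\|z\|_{p'}$. A term common to all rows can be taken out of a maximum, so
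$$g(x,C-tU_x)=g(x,C)-t\|x-x^0\|_{p'}.\tag{5}$$

**Lemma.** $\displaystyle\rho=\min_{x\ne x^0}\big\|(d_1(x),\dots,d_s(x))\big\|_r$.

*Proof.* By definition, $\rho$ is the distance from $R$ to the set $B$ of arrays for which $x^0$ is dominated. We have
$$B\subseteq\bigcup_{x\ne x^0}K(x)^s\subseteq\overline B .$$
The first inclusion follows from the definition of domination. For the second, take an array with all cuts in $K(x)$ and subtract $tU_x$ from each cut. By (5), $x$ then dominates $x^0$ for every $t>0$.

Hence $\rho$ is the least of the distances from $R$ to the products $K(x)^s$. The cuts vary independently in such a product, and the $l_r$ norm is monotone on nonnegative vectors. So the distance to $K(x)^s$ is $\|(d_1(x),\dots,d_s(x))\|_r$. $\square$

**Proof of Theorem 1.** By the Lemma, it suffices to show that for all $x\ne x^0$ and $k\in N_s$,
$$\frac{g(x,R_k)^+}{\|x\|_{p'}+\|x^0\|_{p'}}\le d_k(x)\le m^{1/q}\,\frac{g(x,R_k)^+}{\|x-x^0\|_{p'}} .$$
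Adding a matrix $D$ to $R_k$ changes $f(y,R_k)$ by at most $\max_i|D_iy|\le\|D\|_{pq}\|y\|_{p'}$, by Hölder's inequality. So if $R_k+D\in K(x)$, then
$$g(x,R_k)\le g(x,R_k)-g(x,R_k+D)\le\|D\|_{pq}\big(\|x\|_{p'}+\|x^0\|_{p'}\big).\tag{6}$$
This is the left inequality. For the right one, (5) shows that $R_k-tU_x\in K(x)$ when $t=g(x,R_k)^+/\|x-x^0\|_{p'}$. $\square$

This completes the proof of Theorems 1, 4 and 6 of [12]. The remaining proofs concern attainability and the closed formula.

**Proof of Corollary 1.** For $m=1$, the middle term of (6) equals $-D(x-x^0)$, which is at most $\|D\|_p\|x-x^0\|_{p'}$. Hence $d_k(x)$ equals its upper estimate, and the Lemma gives $\rho=\psi$. $\square$

**Proof of Theorem 2.** Let $X$ consist of $x^0=(1,1,0)^T$ and $x=(0,1,1)^T$. The vectors $x$, $x^0$ and $x-x^0$ all have $l_{p'}$ norm $c=2^{1/p'}$. Choose any $a\in\mathbf R^s$ with positive entries. Let the first row of $R_k$ be zero and its other rows be $(0,0,2ca_k)$. Then $g(x,R_k)=2ca_k$, so $x^0\in P^s(R)$, $\varphi=\|a\|_r$ and $\psi=2\|a\|_r$.

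Let $D$ have first row $2^{-1/p}a_k(1,1,0)$ and other rows $-2^{-1/p}a_k(0,1,1)$. Then $\|D\|_{p\infty}=a_k$, and
$$f(x,R_k+D)=\max\{ca_k/2,\ ca_k\}=ca_k=f(x^0,R_k+D).$$
Thus $d_k(x)\le a_k$, and the Lemma gives $\rho\le\|a\|_r=\varphi$. Equality follows from (1). $\square$

**Proof of Theorem 3.** Take $n=1$, $X=\{0,1\}$ and $x^0=0$. Let every cut $R_k$ be the same nonzero Boolean column $b\in\{0,1\}^m$. Then $x^0\in P^s(R)$ and $\varphi=\psi=s^{1/r}$. The set $K(1)$ is the nonpositive orthant, so the Lemma gives $\rho=s^{1/r}\|b\|_q$. The choice $b=(1,0,\dots,0)^T$ attains the lower bound, and $b=(1,\dots,1)^T$ attains the upper bound. $\square$

**Proof of Theorem 4.** We have $R_k+D\in K(x)$ exactly when there is an $i\in N_m$ such that
$$R_{lk}x-R_{ik}x^0\le D_ix^0-D_lx\quad\text{for all } l\in N_m .$$
If $\|D\|_{\infty\infty}\le t$, the right side is at most $t\,w_{il}(x)$. For fixed $i$, one matrix attains this value for all $l$ at once: put $t$ in the positions $(i,j)$ with $x^0_j=1$, and $-t$ elsewhere.

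So, for $t\ge0$, we have $d_k(x)\le t$ exactly when some $i$ satisfies $R_{lk}x-R_{ik}x^0\le t\,w_{il}(x)$ for all $l$. The least such $t$ is the $k$-th component in (4), and the Lemma completes the proof. $\square$
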